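# FRAUD HAS A FLOOR: THE VALUE OF HIDING AMONG HONEST FAILURES IN MANY-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent guarantee that each colluding ring costs a many-armed learner only logarithmic fraud (Anonymous, 2027) assumes that adversarial arms fail more often than every honest arm. We drop this assumption and solve the resulting game. Arms come from an unlimited pool, each adversarial with known probability $\varepsilon$, and honest failure rates have a known prior $F$. Adversarial arms choose their outcomes freely, and fraud counts their failed pulls. For a geometric horizon of mean $T$, we determine the minimax fraud exactly, for every $F$, $\varepsilon$ and $T$. A rule that stores one number attains it. For $F$ uniform on $[0,\beta]$, the value is asymptotic to $\sqrt{\beta\varepsilon T/((1-\varepsilon)(2-2\ln 2))}$. A fixed horizon changes the value by at most a factor of two. When honest failure rates are bounded away from zero, fraud is linear in $T$, and showing the learner the rings, among honest groups of the same size, improves the slope by at most a factor $1/\varepsilon$. Finally, for the uniform prior and a geometric horizon, regret at most $R$ without adversaries forces worst-case fraud $\Omega(T/R)$ once $\varepsilon\ge(\ln R)/R$. This is tight for $R$ from order $\sqrt T$ to order $\sqrt{T/\varepsilon}$.

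## 1 INTRODUCTION

A buyer with more sellers than it can try must learn which ones are reliable, and some sellers keep the payment and deliver nothing. Anonymous (2027) models this as a many-armed bandit with an adversarial fraction $\varepsilon$, and calls a failed pull of an adversarial arm *fraud*. That paper proves two bounds. A learner without informative side information suffers expected fraud at least $\rho\varepsilon\,\mathbb E[D]$, where $D$ counts the arms it tries after the adversaries defect. A learner that sees pure groups of arms and runs a CUSUM test on each, called flag-and-propagate (FaP), suffers $O(\ln T)$ per ring. Both bounds take adversaries to fail with probability at least $\rho$, above the largest honest failure rate $\beta$.

Honest arms fail too, so an adversary can instead steal at a rate that passes for bad luck. Anonymous (2027) notes that slower adversaries lie outside its upper bound and expects them to commit less fraud. We show that over long horizons they can commit much more, and we compute how much.

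**The game has an exact value (Section 3).** For a geometric horizon and an unlimited pool, an optimal learner keeps a credit account for one arm at a time. Successes earn credit and failures spend it. Among all rules that risk the same amount against an adversary, this one retains an honest arm longest, and it does so for every honest failure rate at once. The prior therefore enters only through one scalar equation.

**Structure and low regret do not remove the floor (Section 4).** When honest rates are bounded away from zero, rings that resemble honest groups in size collect linear fraud from every learner. Under a uniform prior that reaches zero, fraud is sublinear, but for small $\varepsilon$ minimizing it requires more regret than reward alone would justify.

**Contributions.**

1. The exact minimax fraud and an optimal learner, for a geometric horizon and any known prior (Theorem 1).
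2. Its growth rate for every prior, with a phase transition and sharp constants for polynomial tails (Theorem 2), and bounds for a fixed horizon (Corollary 1).
3. The exact long-run fraud rate when arms form visible pure groups of equal size (Theorem 3).
4. A trade-off between regret and fraud for the uniform prior, tight up to constants in a stated range (Theorem 4).

## 2 SETUP

**Arms and adversaries.** There is an infinite sequence of arms, each independently adversarial with probability $\varepsilon\in(0,1)$. Write $\bar\varepsilon=\varepsilon/(1-\varepsilon)$. An honest arm has a failure rate $p$ drawn independently from a prior $F$ on $[0,1]$, and its pulls fail independently with probability $p$. Let $p_0<1$ be the smallest point of the support of $F$.

The learner knows $F$, $\varepsilon$ and $T$. In each round it pulls an arm it has already opened, or opens and pulls the next one, and it observes the outcome. The adversary chooses the outcome of each pull of an adversarial arm. It knows the learner's algorithm, the history, and the labels and rates of all opened arms. Neither side sees unopened arms or future randomness. *Fraud* is the number of failed pulls of adversarial arms.

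**Horizon.** Unless stated otherwise, the run continues after each round independently with probability $\gamma=1-1/T$, so its mean length is $T>1$. Equivalently, the run is infinite and round $t$ has weight $\gamma^{t-1}$. Define

$$V(T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E[\mathrm{Fraud}].$$

Let $V^{\rm fix}(T)$ be the same quantity for a run of exactly $T$ rounds.

**Switching adversaries.** Behaving honestly until some round and then defecting is one permitted strategy, so our upper bounds cover every switch time. Our lower bounds use adversaries that are active from the first round. They also hold for finitely many arms, since that only restricts the learner.

## 3 WHAT EVERY LEARNER PAYS

### 3.1 The credit rule

Fix an *allowance* $\lambda\in(0,1)$ and put $r=\lambda/(1-\lambda)$. Encode a failure as $y=1$ and a success as $y=0$. The *charge* for a pull is

$$z=\frac{y-\lambda}{1-\lambda},$$

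which is $1$ for a failure and $-r$ for a success. The *credit rule* holds one arm at a time and gives each fresh arm credit $c=1$. Each round has two steps.

1. If $c<1$, hold a lottery. With probability $c$, keep the arm and set $c=1$. Otherwise discard it permanently and take a fresh arm.
2. Pull the current arm and set $c\leftarrow(c-z)/\gamma$.

Let $z_1,z_2,\dots$ be the i.i.d. charges of an honest arm of rate $p$, and define

$$Z=\sup_{k\ge0}\Big(\gamma^k+\sum_{t=1}^k\gamma^{t-1}z_t\Big),\qquad \Psi_T(\lambda)=\int\frac{rT}{\mathbb E_p[Z]}\,F(dp).$$

**Theorem 1 (The value of the game).** *For every $F$, $\varepsilon$ and geometric horizon of mean $T$, the equation $\Psi_T(\lambda)=\bar\varepsilon$ has a unique root $\lambda_T\in(0,1)$, and*

$$V(T)=\lambda_TT.$$

*The credit rule with any allowance $\lambda\ge\lambda_T$ has expected fraud at most $\lambda T$ against every adversary. Conversely, there is a law on outcome sequences such that every learner has expected fraud at least $\lambda_TT$ when the adversarial arms draw their sequences independently from it.*

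*Proof sketch.* An adversarial arm cannot spend more than its initial credit in expectation. An honest arm receives $T/\mathbb E_pZ$ discounted pulls, none of them fraudulent. The equation balances these two effects. For the converse, concavity shows that no rule obtains more honest pulls per unit of exposure. The minimax theorem turns this into a single law on sequences. A learner that interleaves or revisits arms treats each one, in effect, by a randomized stopping rule. Appendix A gives the full proof. □

Thus, in the absence of side information, communication and adaptivity add nothing to what the adversary can guarantee.

### 3.2 Long horizons

For $0<\lambda\le p_0$, let

$$S(\lambda)=\int\frac{\lambda}{p-\lambda}\,F(dp),$$

allowing $S(p_0)=\infty$, and set $S(0)=0$. Define

$$\lambda^*(F)=\max\{\lambda\in[0,p_0]:S(\lambda)\le\bar\varepsilon\}.$$

We say that $F$ has an *$(a,\alpha)$ tail*, with $a,\alpha>0$, if near $p_0$ it has a density satisfying $F'(p_0+x)\sim a\alpha x^{\alpha-1}$ as $x\downarrow0$.

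**Theorem 2 (Three regimes).** *Fix $F$ and $\varepsilon$. As $T\to\infty$, $V(T)/T\to\lambda^*=\lambda^*(F)$. Moreover:*

*(a) If $S(p_0)>\bar\varepsilon$, then $0<\lambda^*<p_0$ and $0\le V(T)-\lambda^*T\le e^{-\Omega(T)}$.*

*(b) If $p_0>0$, $S(p_0)<\bar\varepsilon$ and $F$ has an $(a,\alpha)$ tail, then*

$$V(T)-p_0T\sim\left(\frac{(\alpha+1)(1-p_0)(\bar\varepsilon-S(p_0))}{2a}\right)^{1/(\alpha+1)}T^{\alpha/(\alpha+1)}.$$

*(c) If $p_0=0$ and $F$ has an $(a,\alpha)$ tail, then*

$$V(T)\sim\left(\frac{\bar\varepsilon}{aI_\alpha}\right)^{1/(\alpha+1)}T^{\alpha/(\alpha+1)},\qquad I_\alpha=\int_0^1\alpha u^{\alpha-1}\frac{2(1-u)}{2-u}\,du.$$

*In particular, $V(T)\sim\sqrt{\beta\bar\varepsilon T/(2-2\ln2)}$ for $F$ uniform on $[0,\beta]$.*

In regime (a), the optimal allowance is eventually below every honest failure rate, so even the best honest arms spend more than they earn on average. In regime (b), the adversary steals at the failure rate of the best honest arm and gains a polynomial amount on top.

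**Corollary 1 (Fixed horizons).** *For every integer $T\ge2$,*

$$(1-1/e)\,V(T)\le V^{\rm fix}(T)\le2V(T).$$

*For fixed $F$ and $\varepsilon$, we have $\lambda^*T\le V^{\rm fix}(T)\le\lambda^*T+o(T)$. The error is $O(\ln T)$ in regime (a).*

The outcome-only environment of Anonymous (2027) has $F$ uniform on $[0.01,0.2]$ and $\varepsilon=0.3$. For these values,

$$S(0.0099)=\frac{0.0099}{0.19}\ln1901<0.40<\frac37=\bar\varepsilon.$$

Hence $0.0099<\lambda^*<0.01$. The unavoidable fraud rate exceeds 99% of the failure rate of the best honest arm.

## 4 WHAT STRUCTURE AND REGRET CAN BUY

### 4.1 Visible rings

Now let arms come in components of $M$ members, and show the components to the learner. Each component is independently all adversarial with probability $\varepsilon$, and otherwise all honest with i.i.d. rates. This satisfies the purity assumption A1 of Anonymous (2027). Equal sizes prevent size alone from revealing a label.

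Let $F_M$ be the law of the minimum of $M$ independent draws from $F$, and put $\lambda_M^*=\lambda^*(F_M)$.

**Theorem 3 (Structure saves a bounded factor).** *Fix $F$, $\varepsilon$ and $M$.*

*(a) The adversary can assign its arms constant failure rates in the support of $F$ so that each round is fraudulent with probability at least $\lambda_M^*$. This holds for every learner and any number of components, even if the learner is told every arm's rate.*

*(b) With unlimited components, minimax fraud is $\lambda_M^*T+o(T)$ under either horizon.*

*(c) We have $\varepsilon p_0\le\lambda_M^*\le\lambda^*\le p_0$, and $\lambda_M^*\downarrow\varepsilon p_0$ as $M\to\infty$.*

The construction makes a component whose best rate is $m$ adversarial with posterior probability at least $\lambda_M^*/m$. Better components fail less often, but their failures are more likely to be theft. Ratings whose law depends only on the rates cannot help.

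Take a fixed finite market with $p_0>0$. FaP holds adversaries of rate $\rho>\beta$ to logarithmic fraud there. By part (a), adversaries that stay in the honest range collect at least $\varepsilon p_0T$ from every learner. The logarithmic guarantee therefore cannot be extended to them by any algorithm.

### 4.2 The cost of low regret

Let $F$ be uniform on $[0,\beta]$, with $0<\beta\le1$. A learner's *regret* is its expected number of failures when all arms are honest.

**Theorem 4 (Regret trades against fraud).** *Consider this prior, a geometric horizon of mean $T$, and no side information.*

*(a) If $R\ge3$ and $\varepsilon\ge(\ln R)/R$, every learner with regret at most $R$ has expected fraud at least $10^{-4}\beta^2T/R$ against an adversary with constant rates in $[0,\beta]$.*

*(b) If $R\ge40$ and $40\beta T\le R^2\le40\beta T/\bar\varepsilon$, the credit rule with allowance $20\beta/R$ has regret at most $R$. Its expected fraud is at most $20\beta T/R$ against every adversary.*

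Fix $\beta$ and take $\varepsilon=(\ln T)/\sqrt T$. Every learner with regret $O(\sqrt T)$ then concedes fraud $\Omega(\sqrt T)$, although the adversarial fraction vanishes. At breadth $O(\sqrt T)$, the bound $\rho\varepsilon\,\mathbb E[D]$ gives only $O(\ln T)$. Accepting regret of order $\sqrt{T/\varepsilon}$ reduces fraud to order $\sqrt{\varepsilon T}$.

## 5 RELATED WORK

**Many-armed bandits.** Without adversaries, Berry et al. (1997) prove the asymptotic regret lower bound $\sqrt{2T}$ for the uniform prior on $[0,1]$, and Bonald & Proutière (2013) attain it. Chan & Hu (2018) obtain sharp constants for more general rewards. Banks & Sundaram (1992) study discounted bandits with infinitely many arms. Our reduction from interleaving to stopping is the standard idea behind proofs of the Gittins index theorem (Varaiya et al., 1985; Weber, 1992).

**Adversarial and strategic arms.** The fraud objective and the ring model are adapted from Anonymous (2027). Lykouris et al. (2018) and Feng et al. (2020) bound regret under a manipulation budget, which we do not impose. Braverman et al. (2019) show that strategic arms can exploit low-regret learners in approximate equilibrium. Choly et al. (2026) bound the profit of new identities that never succeed, and exclude identities that first build a record. Theorem 1 allows every such strategy, though for a different objective.

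**Contracts and replacement.** An interest-bearing account with randomized termination is a known device in dynamic contracting (DeMarzo & Fishman, 2007; Biais et al., 2007; Myerson, 2015), as is the use of concavity to analyze it. We borrow both. Kartik et al. (2025) study equilibria in which replaceable agents are either good or opportunistic. Our setting is zero-sum and has honest arms of unknown quality. To our knowledge, the simultaneous optimality over all qualities, and the minimax value it yields, are new.

**Queues and condensation.** Appendix B uses the squaring argument of Kingman (1962) for a reflected random walk. The equation for $\lambda^*$, including its transition at the edge of the support, has the form of the equilibrium equation in the selection–mutation model of Kingman (1978).

## 6 DISCUSSION AND LIMITATIONS

**Scope of the proofs.** The exact value and the constants in Theorem 2(b,c) are for a geometric horizon. We do not determine those constants for a fixed horizon. At the critical point $S(p_0)=\bar\varepsilon$, we give only the linear term. The optimal adversary in Theorem 1 comes from an existence argument, while those in Theorems 3 and 4 are explicit.

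**Assumptions.** The upper bounds need a supply of fresh arms, and the optimal allowance depends on $F$ and $\varepsilon$. The lower bounds do not grant the learner an initial period of guaranteed honesty.

**What fraud measures.** Fraud counts what adversarial arms take. It does not measure the reward lost relative to an honest market. The rings in Theorem 3 fail at honest rates, and a buyer who cares only about delivery might accept them. A platform that wants sublinear theft when $p_0>0$ needs evidence beyond outcomes and the group membership modeled here, such as audits of individual failures.

## AI USE STATEMENT

This paper and its proofs were written by Claude (Anthropic). The proofs have not been machine-checked, and the paper reports no experiments.

## A PROOF OF THEOREM 1

Run the credit rule on one arm from credit $c\ge0$, and let $\sigma\le\infty$ be its number of pulls. For an honest arm of rate $p$, define

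$$\ell_p(c)=\mathbb E_p\sum_{t=1}^{\sigma}\gamma^{t-1}.$$

**Lemma 1 (Exposure).** *However the outcomes are chosen, $\mathbb E\sum_{t=1}^{\sigma}\gamma^{t-1}z_t\le c$.*

*Proof.* Treat a discarded arm as having zero credit and zero charges from then on. Let $c_k$ be the credit after $k$ rounds. The quantity

$$\gamma^kc_k+\sum_{t\le k}\gamma^{t-1}z_t$$

is unchanged by a pull, and a lottery preserves its conditional mean. Its expectation is therefore $c$. Drop the nonnegative first term and let $k\to\infty$, using bounded convergence. □

**Lemma 2 (Lifetime).** *We have*

$$\ell_p(c)=T\,\frac{\mathbb E_p\min(c,Z)}{\mathbb E_pZ}.$$

*In particular, $\ell_p$ is concave and nondecreasing, $\ell_p(0)=0$, $\ell_p(1)=T/\mathbb E_pZ$, and $\ell_p(c)\le c\,\ell_p(1)$.*

*Proof.* The rule gives

$$\ell_p(c)=c\,\ell_p(1)\quad(c\le1),\qquad \ell_p(c)=1+\gamma\,\mathbb E_p\,\ell_p\!\left(\frac{c-z}{\gamma}\right)\quad(c\ge1).\tag{1}$$

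The difference of two bounded solutions has supremum norm at most $\gamma$ times itself. So (1) has only one bounded solution.

We have $1\le Z\le T$. Separating the first charge gives

$$Z=\max(1,z+\gamma Z'),\tag{2}$$

where $Z'$ has the law of $Z$ and is independent of $z$. For $c\ge1$, it follows that

$$(Z-c)_+=\gamma\left(Z'-\frac{c-z}{\gamma}\right)_+.$$

The proposed function equals $T-T\,\mathbb E_p(Z-c)_+/\mathbb E_pZ$. Since $1+\gamma T=T$, it satisfies the second equation in (1). It satisfies the first because $Z\ge1$. □

A *retention rule* is a map $w$ from finite binary strings to $[0,1]$ with $w(hy)\le w(h)$ for every string $h$ and bit $y$. Define its honest lifetime and its exposure by

$$L_p(w)=\mathbb E_p\sum_{t\ge1}\gamma^{t-1}w(y_{<t}),\qquad G(w)=\sup_{y\in\{0,1\}^{\mathbb N}}\sum_{t\ge1}\gamma^{t-1}w(y_{<t})z_t.$$

Both are positively homogeneous in $w$. The all-failures sequence shows that $G(w)\ge w(\emptyset)$.

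**Lemma 3 (Optimality at every rate).** *For every retention rule $w$ and every $p$,*

$$L_p(w)\le\ell_p(G(w))\le G(w)\,\ell_p(1).$$

*Proof.* The second inequality is in Lemma 2. For the first, let $L_p^k$ keep only the first $k$ terms of $L_p$. We show by induction on $k$ that $L_p^k(w)\le\ell_p(G(w))$ for all $w$. The case $k=0$ and the rule $w=0$ are immediate.

Suppose first that $w(\emptyset)=1$, and put $c=G(w)\ge1$. For a bit $y$ with charge $z$, let $w^y(h)=w(yh)$. Sequences beginning with $y$ show that $z+\gamma G(w^y)\le c$. The induction hypothesis, monotonicity and (1) give

$$L_p^{k+1}(w)=1+\gamma\,\mathbb E_pL_p^k(w^y)\le1+\gamma\,\mathbb E_p\,\ell_p\!\left(\frac{c-z}{\gamma}\right)=\ell_p(c).$$

If $w(\emptyset)=q\in(0,1)$, apply this to the rule $w/q$. Concavity and $\ell_p(0)=0$ yield

$$L_p^{k+1}(w)\le q\,\ell_p(G(w)/q)\le\ell_p(G(w)).$$

Finally, let $k\to\infty$. □

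**The root.** On each outcome sequence, $Z$ is continuous and nonincreasing in $r$, and lies in $[1,T]$. So $\Psi_T$ is continuous and strictly increasing, with $r\le\Psi_T\le rT$. It takes the value $\bar\varepsilon$ exactly once.

**Upper bound.** Let $A_t$ indicate that the arm pulled in round $t$ is adversarial. For any learner,

$$\mathbb E[\mathrm{Fraud}]-\lambda T=(1-\lambda)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}\big(A_tz_t-(1-A_t)r\big).\tag{3}$$

The series converges absolutely, so we may group it by arm. Suppose the credit rule opens an arm in round $s$. Its label and rate are independent of the past. By Lemmas 1 and 2, its conditional expected contribution to (3) is at most

$$(1-\lambda)\gamma^{s-1}\big(\varepsilon-(1-\varepsilon)\Psi_T(\lambda)\big).$$

This is nonpositive when $\lambda\ge\lambda_T$.

**Lower bound.** Set $\lambda=\lambda_T$. For a probability law $Q$ on $\{0,1\}^{\mathbb N}$, define

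$$\Phi(w,Q)=\varepsilon\,\mathbb E_Q\sum_{t\ge1}\gamma^{t-1}w(y_{<t})z_t-(1-\varepsilon)\,r\int L_p(w)\,F(dp).$$

By Lemma 3, every $w$ satisfies

$$\sup_Q\Phi(w,Q)\ge G(w)\big(\varepsilon-(1-\varepsilon)\Psi_T(\lambda)\big)=0.$$

We use the following case of Sion's (1958) theorem. If a function on a product of two compact convex sets is affine and continuous in each argument, its max-min and min-max are attained and equal.

Retention rules form a compact convex set in the product topology, and the laws $Q$ form one in the weak topology. The function $\Phi$ is affine in each argument, and continuous in each because its series converge uniformly. Hence there is a law $Q^*$ with $\Phi(w,Q^*)\ge0$ for every $w$.

Give each arm an independent infinite tape of outcomes, drawn from $Q^*$ if the arm is adversarial and from the honest model otherwise. Its $k$th pull reads the $k$th entry. Fix any learner and any arm $i$. Condition on the learner's randomness and on the labels and tapes of all other arms. This leaves the law of arm $i$ unchanged.

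If the tape of $i$ begins with $h$, the round of its $(|h|+1)$st pull is now a deterministic number $\tau(h)\le\infty$. We have $\tau(\emptyset)\ge1$ and $\tau(hy)\ge\tau(h)+1$. Therefore

$$w(h)=\gamma^{\tau(h)-|h|-1},\qquad\text{with }\gamma^\infty=0,$$

is a retention rule. The conditional expected contribution of arm $i$ to (3) is exactly $(1-\lambda)\Phi(w,Q^*)\ge0$. Summing over $i$ completes the proof. □

## B PROOFS: THEOREM 2 AND COROLLARY 1

Abbreviate $\ell_p=\ell_p(1)=T/\mathbb E_pZ$. Coupling the outcomes shows that $\ell_p$ is nonincreasing in $p$.

**Lemma 4 (Lifetime estimates).**

*(a) If $p>\lambda$, then $r\ell_p\le\lambda/(p-\lambda)$. For each $\eta>0$, the difference is at most $e^{-\Omega(T)}$, uniformly over $p-\lambda\ge\eta$. For fixed $p>\lambda$, $Z\to\infty$ in probability as $T\to\infty$.*

*(b) If $p<\lambda$, then $\mathbb E_pZ\le1+r/(\lambda-p)$.*

*(c) Let $T\to\infty$ and let $p<\lambda$ vary with $T$. Suppose that $\lambda$ stays bounded away from $1$, $\lambda-p\to0$, and $T(\lambda-p)^2/\lambda\to\infty$. Then*

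$$\ell_p\sim\frac{2T(\lambda-p)}{2\lambda-p}.$$

*Proof.* Put $X=Z-1$, $X'=Z'-1$, $\xi=z-1/T$ and $\nu=\mathbb Ez=(p-\lambda)/(1-\lambda)$. Equation (2) becomes $X=(\xi+\gamma X')_+$. Let $U$ be the negative part of $\xi+\gamma X'$. Then

$$X-U=\xi+\gamma X',\qquad XU=0,\qquad0\le U\le r+1/T.$$

Taking first and second moments gives

$$\mathbb EZ/T=\nu+\mathbb EU,\tag{4}$$

$$2\gamma(1/T-\nu)\,\mathbb EX=\mathbb E\xi^2-(1-\gamma^2)\,\mathbb EX^2-\mathbb EU^2.\tag{5}$$

(a) By (4), $r\ell_p=r/(\nu+\mathbb EU)$. This is at most $r/\nu=\lambda/(p-\lambda)$, and differs from it by at most $r\,\mathbb EU/\nu^2$. Also $Z\ge\sum_{t\ge1}\gamma^{t-1}z_t$, a sum with mean $\nu T$. Since $\sum_t\gamma^{2(t-1)}\le T$, Hoeffding's inequality gives

$$\Pr(Z\le\nu T/2)\le e^{-(p-\lambda)^2T/2}.$$

The event $U>0$ requires $Z'<(1+r)/\gamma$. When $p-\lambda\ge\eta$, we have $\nu\ge\eta$ and $r\le1/\eta$, so the remaining claims follow.

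(b) Put $\Delta=\lambda-p$ and $\theta=\Delta/r$. Then $\theta\le1/(1+r)$, so $|\theta z|\le1$. Moreover $\mathbb Ez^2\le r+r^2$, so $\theta\,\mathbb Ez^2\le-\nu$. Hence

$$\mathbb Ee^{\theta z}\le1+\theta\nu+\theta^2\,\mathbb Ez^2\le1.$$

Summation by parts writes each discounted partial sum of the charges as a convex combination of undiscounted partial sums. Thus $X\le\sup_{k\ge0}\sum_{t\le k}z_t$. Ville's inequality gives $\Pr(X\ge x)\le e^{-\theta x}$, and so

$$\mathbb EX\le r/\Delta,\qquad\mathbb EX^2\le2r^2/\Delta^2.\tag{6}$$

(c) The assumptions give $r=O(\lambda)$ and, since $\Delta\le\lambda$, also $1/T=o(\Delta)$. By (4) and (6), $\mathbb EU\to0$. The three terms on the right of (5) therefore satisfy

$$\mathbb E\xi^2=\frac{p}{1-\lambda}+\frac{\lambda\Delta}{(1-\lambda)^2}+O(1/T)=\frac{p}{1-\lambda}+o(\lambda),$$

$$(1-\gamma^2)\,\mathbb EX^2\le\frac{4r^2}{T\Delta^2}=o(\lambda),\qquad\mathbb EU^2\le(r+1/T)\,\mathbb EU=o(\lambda).$$

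The coefficient of $\mathbb EX$ in (5) is asymptotic to $2\Delta/(1-\lambda)$. Consequently

$$\mathbb EZ=1+\frac{p+o(\lambda)}{2\Delta}\sim\frac{2\lambda-p}{2\Delta},$$

where the last step uses $2\lambda-p\ge\lambda$. □

**Theorem 2: the limit and part (a).** For fixed $\lambda\in(0,1)$, set $g_\lambda(p)=\lambda/(p-\lambda)$ if $p>\lambda$, and $g_\lambda(p)=\infty$ otherwise. Lemma 4(a) and monotonicity in $p$ give

$$r\ell_p\le g_\lambda(p),\qquad r\ell_p\to g_\lambda(p).\tag{7}$$

The inequality shows that $\lambda_T\ge\lambda^*$. If $\lambda>\lambda^*$, then $\int g_\lambda\,dF>\bar\varepsilon$; for $\lambda>p_0$ the integral is infinite. By Fatou's lemma, $\lambda_T<\lambda$ for large $T$. Hence $\lambda_T\to\lambda^*$.

If $S(p_0)>\bar\varepsilon$, then $0<\lambda^*<p_0$ and $S(\lambda^*)=\bar\varepsilon$. On $(0,p_0)$ we have $S'(\lambda)=\int p(p-\lambda)^{-2}F(dp)\ge1$. For large $T$, Lemma 4(a) now gives

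$$0\le\lambda_T-\lambda^*\le S(\lambda_T)-\bar\varepsilon=S(\lambda_T)-\Psi_T(\lambda_T)\le e^{-\Omega(T)}.$$

Multiplying by $T$ proves (a). □

**Theorem 2(b,c).** Fix $b>0$, and put $\delta=bT^{-1/(\alpha+1)}$ and $\lambda=p_0+\delta$. In both cases $T\delta^2/\lambda\to\infty$. In (b), this is because $S(p_0)<\infty$ forces $\alpha>1$. In (c), it is because $\lambda=\delta$. Split the integral defining $\Psi_T(\lambda)$ at $p_0+2\delta$.

For $p>p_0+2\delta$, Lemma 4(a) bounds $r\ell_p$ by $2/(p-p_0)$ in case (b) and by $1$ in case (c). Both bounds are integrable. The pointwise limit is $p_0/(p-p_0)$, so this part tends to $S(p_0)$.

In the other part, substitute $p=p_0+u\delta$ to obtain

$$(1+o(1))\,ab^{\alpha+1}\int_0^2\alpha u^{\alpha-1}\,\frac{r\,\ell_{p_0+u\delta}}{\delta T}\,du.$$

For $u>1$, the last fraction is at most $\lambda/((u-1)\delta^2T)$, which tends to zero. For $0\le u<1$, Lemma 4(c) gives its limit as

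$$\frac{2(1-u)}{1-p_0}\ \text{ in case (b)},\qquad\frac{2(1-u)}{2-u}\ \text{ in case (c)}.$$

The fraction is at most its value at $u=0$, which converges. Dominated convergence therefore yields

$$\Psi_T(p_0+\delta)\to S(p_0)+ab^{\alpha+1}J,$$

where $J=2/((\alpha+1)(1-p_0))$ in (b) and $J=I_\alpha$ in (c). Since $\Psi_T$ is increasing,

$$T^{1/(\alpha+1)}(\lambda_T-p_0)\to\left(\frac{\bar\varepsilon-S(p_0)}{aJ}\right)^{1/(\alpha+1)}.$$

For the uniform prior on $[0,\beta]$, take $\alpha=1$, $a=1/\beta$ and $I_1=2-2\ln2$. □

**Corollary 1.** Let the learner end an epoch after each round with probability $1/T_0$. In each epoch it runs, on fresh arms, the optimal learner for mean horizon $T_0$. Given the past, each epoch has expected fraud at most $V(T_0)$. The expected number of epochs begun in $T$ rounds is $1+(T-1)/T_0$. Thus

$$V^{\rm fix}(T)\le(1+T/T_0)\,V(T_0).\tag{8}$$

The choices $T_0=T$, $T_0=\sqrt T$ and, in regime (a), $T_0=C\ln T$ with $C$ large give the three upper bounds.

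Conversely, restarting a fixed-horizon learner on fresh arms every $T$ rounds gives

$$V(T)\le\frac{V^{\rm fix}(T)}{1-\gamma^T}\le\frac{V^{\rm fix}(T)}{1-1/e}.$$

The bound $V^{\rm fix}(T)\ge\lambda^*T$ is Theorem 3(a) with $M=1$, proved independently below. □

## C PROOFS: THEOREMS 3 AND 4

**Theorem 3(a).** Put $\lambda=\lambda_M^*$ and assume $\lambda>0$, since otherwise there is nothing to prove. For a rate vector $\mathbf p$, write $m=\min_jp_j$. By the definition of $\lambda_M^*$, the measure

$$\frac1{\bar\varepsilon}\,\frac{\lambda}{m-\lambda}\,F^{\otimes M}(d\mathbf p)$$

has mass at most one. Add a multiple of $F^{\otimes M}$ to make it a probability law. Each adversarial component draws its rates independently from this law, and its members fail independently at those rates.

Given its rates, a component has posterior odds at least $\lambda/(m-\lambda)$ of being adversarial, and hence posterior probability at least $\lambda/m$. Given all rates, the outcomes and the learner's choices are independent of the labels. A pull of member $j$ is therefore fraudulent with conditional probability at least $p_j\lambda/m\ge\lambda$. □

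**Theorem 3(b).** Part (a) is the lower bound. For the upper bound, fix $\lambda\in(\lambda_M^*,1)$. The learner opens a component and pulls each member $k$ times. It selects a member with the fewest failures and runs the credit rule on it from credit $c\ge1$. When that member is discarded, it opens a new component.

Let $\hat p$ be the selected rate in an honest component. By the strong law, $\hat p\to m$ almost surely as $k\to\infty$. Since $\mathbb Eg_\lambda(m)>\bar\varepsilon$, Fatou's lemma lets us fix $k$ with $\mathbb Eg_\lambda(\hat p)>\bar\varepsilon$.

For fixed $c\ge1$ and $p$, we have $r\ell_p(c)\to c\,g_\lambda(p)$ as $T\to\infty$. For $p>\lambda$, this follows from Lemma 2, (7) and $Z\to\infty$ in probability. For $p\le\lambda$, it follows from $\ell_p(c)\ge\ell_p(1)$ and (7).

Consider a component's expected contribution to $\mathbb E[\mathrm{Fraud}]-\lambda T$, divided by the discount at its opening. By Lemma 1, it is at most

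$$\varepsilon Mk+\gamma^{Mk}(1-\lambda)\big(\varepsilon c-(1-\varepsilon)\,r\,\mathbb E\ell_{\hat p}(c)\big).$$

By Fatou's lemma, the upper limit of this expression as $T\to\infty$ is at most

$$\varepsilon Mk-c(1-\lambda)(1-\varepsilon)\big(\mathbb Eg_\lambda(\hat p)-\bar\varepsilon\big).$$

Choose $c$ to make this negative. Fraud is then at most $\lambda T$ for all large $T$. Let $\lambda\downarrow\lambda_M^*$. The restart argument for (8), with fresh components, transfers the bound to a fixed horizon. □

**Theorem 3(c).** The case $p_0=0$ is immediate. Otherwise, fix $0<\lambda<p_0$. As $M\to\infty$, the integral $\int\lambda(p-\lambda)^{-1}F_M(dp)$ increases to $\lambda/(p_0-\lambda)$. This limit is at most $\bar\varepsilon$ exactly when $\lambda\le\varepsilon p_0$. All the claims follow from the definition of $\lambda_M^*$. □

**Theorem 4(a).** Put

$$d=\lceil16R/\beta\rceil,\qquad\lambda=\frac{\beta}{32d},\qquad q(p)=\frac{\lambda}{p}\,\mathbf 1\{p>\lambda\}.$$

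Since $(\ln x)/x$ decreases for $x\ge3$,

$$s:=\int q\,dF=\frac{\ln(32d)}{32d}\le\frac{\ln R}{R}\le\varepsilon.$$

Let each adversarial arm draw a constant rate with density $(\varepsilon-s+q)/\varepsilon$ relative to $F$. The rate of a random arm then has density $1-s+q\le2$. An arm of rate $p>\lambda$ is adversarial with posterior probability at least $q(p)/2$. As in Theorem 3(a), each of its pulls is fraudulent with conditional probability at least $\lambda/2$.

Let $\mathcal E$ be the event that the run lasts at least $T/2$ rounds, at most $d$ arms are opened, and the first $d$ rates all exceed $\lambda$. When all arms are honest, each first pull fails with probability $\beta/2$. The expected number of opened arms is therefore at most $2R/\beta$. By Markov's inequality and a union bound,

$$\Pr_{\rm honest}(\mathcal E)\ge1-\tfrac12-\tfrac18-\tfrac1{32}=\tfrac{11}{32}.$$

The KL divergence of the attacked rate law from $F$ is at most its $\chi^2$ divergence, which is

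$$\operatorname{Var}_F(q)\le\lambda/\beta=1/(32d).$$

By Pinsker's inequality, the two laws of the first $d$ rates are within $1/8$ in total variation. Given these rates, $\mathcal E$ has the same probability in both environments. So it has probability at least $7/32$ under attack.

On $\mathcal E$, at least $T/2$ pulls have rate above $\lambda$. Using $d\le17R/\beta$,

$$\mathbb E[\mathrm{Fraud}]\ge\frac\lambda2\cdot\frac T2\cdot\frac7{32}=\frac{7\beta T}{4096\,d}\ge10^{-4}\,\frac{\beta^2T}{R}.\qquad\square$$

**Theorem 4(b).** Put $\lambda=20\beta/R$, so that $\lambda\le\beta/2\le1/2$. For $p\le\lambda/2$, Lemma 4(b) gives $\mathbb E_pZ\le5$. Hence

$$\bar\ell:=\int\ell_p\,F(dp)\ge\frac{\lambda}{2\beta}\cdot\frac T5=\frac{2T}{R}.$$

It follows that $\Psi_T(\lambda)\ge\lambda\bar\ell\ge40\beta T/R^2\ge\bar\varepsilon$. Theorem 1 bounds the fraud by $\lambda T=20\beta T/R$.

Now suppose that all arms are honest, and let $B$ be the expected discounted number of arms opened. Summing their lifetimes gives $B\bar\ell=T$, so $B\le R/2$. Applying Lemma 1 to each arm, and using $y=\lambda+(1-\lambda)z$, gives

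$$\mathrm{Regret}\le\lambda T+(1-\lambda)B\le\frac{20\beta T}{R}+\frac R2\le R.\qquad\square$$
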